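\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,bm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\eProb}{\mathcal{P}_{\mathrm e}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\W}{\operatorname{W}}
\newcommand{\bW}{\operatorname{\mathbf{W}}}
\newcommand{\DSW}{\operatorname{\mathbf{DSW}}}
\newcommand{\kiss}{\operatorname{kiss}}
\newcommand{\sh}{\operatorname{sh}}

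\title{Counting Slices for Wasserstein over Wasserstein\\ via Sphere Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sliced surrogates of the \emph{Wasserstein over Wasserstein} (WoW) distance compare \emph{meta-measures}, that is, laws of random probability measures, through one or several 1d projections. For ordinary measures, the Cram\'er--Wold theorem says that one direction at a time is enough. We determine how many directions meta-measures need. Let $K_d(\eps)$ be the least $k$ such that the joint laws of $k$ slices, known exactly for every $k$-tuple of directions, fix each meta-measure on the unit ball of $\R^d$ up to WoW distance $\eps$. We prove that $K_d(\eps)$ equals the $\eps$-packing number of the ball up to a factor polynomial in $d/\eps$, with the same $\eps$ on both sides. In particular, accuracy $1$ costs the kissing number, up to a polynomial in $d$. With subexponentially many directions, the worst-case error tends to $\sqrt2$, a bound that already follows from comparing the laws of the means. For all $k$, this error has order $k^{-1/(d-1)}$, with constants independent of $d$. The packing number also gives the number of Fourier features needed for vertical slicing and the size of the smallest adequate mean-pooling ReLU network of polynomial depth.
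\end{abstract}

\section{Introduction}

Labelled datasets, families of shapes, and text corpora can all be modelled as probability measures on a space of probability measures \citep{alvarez,piening,kornhardt}. The natural optimal transport metric for such \emph{meta-measures} is the Wasserstein over Wasserstein (WoW) distance. Each entry of its cost matrix is itself a transport problem, so in practice it is often replaced by a sliced surrogate.

For ordinary measures, slicing loses no information because of the Cram\'er--Wold theorem, and recent work has made this quantitative \citep{carlier,nilesweed}. For meta-measures, the double-sliced Wasserstein (DSW) distance of \citet{piening} projects all inner measures along a common direction and compares the resulting laws of quantile functions. A single direction also underlies the label projections of the s-OTDD with linear features \citep{nguyen} and of the Busemann distance SWB1DG \citep{bonet}. \citet{piening} show that DSW is a metric on empirical meta-measures, and that it has the same convergent sequences as WoW when the numbers of atoms are fixed and the domain is compact. In a remark, they anticipate that it remains a metric for all meta-measures on a compact domain.

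The hierarchical integral probability metric \citep{catalano} and the vertical sliced distance \citep{akbari} are known to be metrics, but they draw on a dense set of test functions. The implementation of the latter uses sums of finitely many Fourier features, so each of its projections again sees only finitely many directions. The same restriction occurs in the tomography of heterogeneous specimens, where each specimen is viewed from a few angles. In that setting, the mean and the covariance are recoverable \citep{katsevich,yun}.

These methods raise a common question: \emph{how many directions must be observed jointly to determine a meta-measure up to WoW distance $\eps$?} We answer it in the most generous model, in which the joint law of $k$ slices is known exactly for \emph{all} $k$-tuples of directions. For one fixed tuple, the resolution limit is classical \citep{crowther,logan}. The invisible perturbations behind that limit depend on the tuple, so they give no lower bound here. Indeed, for a deterministic inner measure, our model has error zero already at $k=1$. We are not aware of an earlier quantitative lower bound for this question. Our contributions are as follows:
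\begin{itemize}
\item On the unit ball of $\R^d$, the required number of directions is the $\eps$-packing number, up to a polynomial in $d/\eps$ (Theorem~\ref{thm:main}). No constant is lost in $\eps$, so the exponential growth rates agree. One direction suffices at $\eps=\sqrt2$, while every smaller accuracy needs exponentially many.
\item The worst-case error with $k$ directions has order $k^{-1/(d-1)}$, with absolute constants (Theorem~\ref{thm:rate}). Thus, for $d\ge2$, neither DSW nor any variant with a bounded number of directions is a metric on all meta-measures.
\item The packing barrier persists for projections onto subspaces of dimension $o(d/\log d)$ and for mean-pooling ReLU networks of polynomial depth. Fourier features and single ReLU layers attain it (Theorems~\ref{thm:subspace} and~\ref{thm:pool}).
\end{itemize}

\section{Wasserstein Distances and Packing Numbers}

Throughout, $d\ge2$, $B$ is the closed Euclidean unit ball of $\R^d$, and $\log$ is the natural logarithm. For a compact metric space $\X$, we write $\Prob(\X)$ for its Borel probability measures, $\eProb(\X)$ for the empirical ones, $\Gamma(\mu,\nu)$ for the couplings of two measures, and $T_\sharp$ for the push-forward by a map $T$. For $\mu,\nu\in\Prob(B)$ and $\bmu,\bnu\in\Prob(\Prob(B))$, the \emph{Wasserstein} and \emph{WoW distances} are given by
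\[
\W^2(\mu,\nu)\coloneqq\inf_{\gamma\in\Gamma(\mu,\nu)}\int\|x-y\|^2\d\gamma,
\qquad
\bW^2(\bmu,\bnu)\coloneqq\inf_{\bm\gamma\in\Gamma(\bmu,\bnu)}\int\W^2(\mu,\nu)\d\bm\gamma .
\]
Both spaces are compact in these metrics, and $\eProb(\eProb(B))$ is dense in $\Prob(\Prob(B))$, see \citep{villani}. The Wasserstein distance of order one is denoted by $\W_1$; it satisfies $\W_1\le\W$.

A set is \emph{$\eps$-separated} if its points have mutual distances at least $\eps$. The \emph{packing number} $M_\X(\eps)$ is the largest size of an $\eps$-separated subset of $\X$, and $M_d\coloneqq M_B$. The \emph{kissing number} $\kiss(d)$ is the largest number of unit vectors in $\R^d$ with mutual angles at least $60^\circ$. We need four elementary facts, which are verified in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:pack}
For $\eps>0$, the following statements hold.
\begin{enumerate}[label=(\roman*),nosep]
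\item $\eps^{-d}\le M_d(\eps)\le(1+2/\eps)^d$.
\item $M_d(\eps\sqrt{1-1/d})\le 2d\,M_d(\eps)$.
\item $M_d(1)=\kiss(d)+1$.
\item $M_d(\eps)\ge\exp\bigl(\tfrac d2(1-\eps^2/2)^2\bigr)$ if $\eps<\sqrt2$.
\end{enumerate}
\end{lemma}

\section{Joint Slices of Meta-Measures}

For $\theta\in\Sph^{d-1}$, let $\pi_\theta(x)\coloneqq\langle\theta,x\rangle$. A tuple $\Theta=(\theta_1,\dots,\theta_k)$ of directions defines the \emph{joint slicing operator}
\[
\bpi_\Theta\colon\Prob(B)\to\Prob([-1,1])^k,\qquad
\mu\mapsto(\pi_{\theta_1,\sharp}\mu,\dots,\pi_{\theta_k,\sharp}\mu).
\]
We write $\bmu\sim_k\bnu$ if $\bpi_{\Theta,\sharp}\bmu=\bpi_{\Theta,\sharp}\bnu$ for every $\Theta\in(\Sph^{d-1})^k$. The \emph{worst-case error} of $k$ directions and the \emph{slicing number} at accuracy $\eps$ are
\[
\beta_d(k)\coloneqq\sup\{\bW(\bmu,\bnu)\mid\bmu\sim_k\bnu\},
\qquad
K_d(\eps)\coloneqq\min\{k\ge1\mid\beta_d(k)\le\eps\}.
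\]
The function $\beta_d$ is non-increasing. A discrepancy that is computed from the laws $\bpi_{\Theta,\sharp}\bmu$ cannot tell $\sim_k$-equivalent meta-measures apart. This is so however many tuples it uses, and whether it samples them or optimizes over them.

To connect $\beta_d$ with DSW, let $q$ send a measure on $[-1,1]$ to its quantile function. This map is an isometric embedding into $L_2([0,1])$. Fix a probability measure $\xi$ on $L_2([0,1])$ with full support and finite second moment. For $v=(v_1,\dots,v_k)\in L_2([0,1])^k$, set
\[
F_{\Theta,v}(\mu)\coloneqq\frac1k\sum_{i=1}^k\langle v_i,q(\pi_{\theta_i,\sharp}\mu)\rangle,
\qquad
\DSW_k^2(\bmu,\bnu)\coloneqq\iint\W^2(F_{\Theta,v,\sharp}\bmu,F_{\Theta,v,\sharp}\bnu)\d\xi^{\otimes k}(v)\d\Theta,
\]
where $\Theta$ is uniform and $\W$ is taken on $\R$. The case $k=1$ is the distance of \citet{piening}. The next statement, proved in Appendix~\ref{app:basic}, shows that $\beta_d(k)$ is the best guarantee that a small value of $\DSW_k$ can give, even if only empirical meta-measures are considered.

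\begin{proposition}\label{prop:dsw}
We have $\DSW_k(\bmu,\bnu)=0$ if and only if $\bmu\sim_k\bnu$. Moreover,
\[
\beta_d(k)=\lim_{\tau\downarrow0}\ \sup\bigl\{\bW(\bmu,\bnu)\bigm|\bmu,\bnu\in\eProb(\eProb(B)),\ \DSW_k(\bmu,\bnu)\le\tau\bigr\}.
\]
\end{proposition}

\section{Counting the Slices}

Our main result identifies the slicing number with the packing number.

\begin{theorem}\label{thm:main}
For all $d\ge2$ and $0<\eps\le\sqrt2$,
\[
\frac{\eps}{2^{27}d^{9}}\;M_d(\eps)\ \le\ K_d(\eps)\ \le\ \frac{400\,d^5\log^2(18d/\eps)}{\eps^4}\;M_d(\eps).
\]
\end{theorem}

It matters that both bounds involve the same $\eps$, since a constant factor in $\eps$ can change $M_d(\eps)$ exponentially in $d$. The exponential growth rate of $M_d(\eps)$ is unknown, already for $\eps=1$. The theorem shows that finding it is equivalent to finding the growth rate of $K_d(\eps)$.

\begin{corollary}\label{cor:high}
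As $d\to\infty$, the following statements hold.
\begin{enumerate}[label=(\roman*),nosep]
\item $\log K_d(\eps)=\bigl(1+O(d^{-1}\log d)\bigr)\log M_d(\eps)$, uniformly in $\eps\in(0,1]$.
\item $\log K_d(1)=\log\kiss(d)+O(\log d)$.
\item $K_d(\sqrt2)=1$, whereas $K_d(\eps)$ grows exponentially for each fixed $\eps<\sqrt2$. Consequently, $\beta_d(k_d)\to\sqrt2$ whenever $\log k_d=o(d)$.
\end{enumerate}
\end{corollary}

The bound $\sqrt2$ only uses the law of the mean $\int x\d\mu(x)$, see Lemma~\ref{lem:moments}. In the worst case, subexponentially many joint slices therefore add asymptotically nothing to this single statistic. For small $\eps$, a second upper bound yields the exact order in $k$.

\begin{theorem}\label{thm:rate}
For all $d\ge2$ and $k\ge1$,
\[
2^{-36}\,k^{-1/(d-1)}\ \le\ \beta_d(k)\ \le\ 222\,k^{-1/(d-1)}.
\]
\end{theorem}

The same exponent governs the approximation of a Lipschitz function by a sum of $k$ ridge functions \citep{maiorov}. Our lower bound has to handle a different class, namely all nonlinear statistics of $k$ slices and all linear combinations of such statistics across tuples. We have not optimized the constants. The two halves of the argument are outlined next, and the proofs are assembled in Appendix~\ref{app:final}.

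\subsection{From Packings to Indistinguishable Meta-Measures}

We start from separated points $x_1,\dots,x_m$ and blur each of them slightly with a polynomial kernel. A slice of a mixture of the blurred points is then described by few parameters. To each word $S\subset\{1,\dots,m\}$ of an error-correcting code, we attach the random mixture whose weights are uniform on the face $S$ of the simplex. The law of a linear statistic of this mixture is encoded by the polynomial $\prod_{j\notin S}(1-z_j)$, a fact familiar from the theory of Dirichlet means \citep{cifarelli}.

The code has exponentially many words in $m$. If $m$ exceeds $k$ by a polynomial factor, then a dimension count produces \emph{one} linear relation among these polynomials that holds for \emph{all} tuples of directions. Its positive and negative parts define two meta-measures with identical joint slices. They use disjoint sets of codewords, so almost all mass has to travel the full packing distance. The details are in Appendices~\ref{app:kernel} and~\ref{app:lower}.

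\subsection{From Joint Slices to Couplings}

The joint laws of $k$ slices determine the \emph{moment measure} $\bmu^{(k)}\coloneqq\int\mu^{\otimes k}\d\bmu(\mu)$. This is the law of $k$ conditionally independent samples from the random measure, as in the study of mixtures from snapshots \citep{li}. Hence, we may couple two equivalent meta-measures so that they produce the same sample. Passing through the empirical measure with the triangle inequality would lose a constant factor in $\eps$. The following estimate avoids this loss, since the scale $a$ enters with coefficient one.

\begin{proposition}\label{prop:moment}
Let $\X\subset B$ be compact, and let $\bmu,\bnu\in\Prob(\Prob(\X))$ satisfy $\bmu^{(k)}=\bnu^{(k)}$. Then, for all $a,\eta>0$,
\[
\bW(\bmu,\bnu)\le2\eta+\Bigl(a^2+7\log\bigl(1+M_\X(\eta)\bigr)\sqrt{M_\X(a)/k}\Bigr)^{\frac12}.
\]
\end{proposition}

The proof in Appendix~\ref{app:upper} shows that a small family of sets detects every obstruction to transport over distances below $a$. This family comes from the disambiguation argument of \citet{alon} for partial concept classes. \citet{aiyer} use partial concept classes to remove a similar factor of two from uniform convergence bounds. Since only the packing numbers of $\X$ appear, the estimate also benefits from a low intrinsic dimension of the data.

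\section{Beyond One-Dimensional Slices}

\subsection{Projecting onto Subspaces}

For $1\le r<d$, replace the directions by matrices $A_1,\dots,A_k\in\R^{r\times d}$ with orthonormal rows. We write $\bmu\sim_{k,r}\bnu$ if $(A_{1,\sharp}\mu,\dots,A_{k,\sharp}\mu)$ has the same law under $\bmu$ and $\bnu$ for all such matrices. The quantities $\beta_{d,r}$ and $K_{d,r}$ are defined as before.

\begin{theorem}\label{thm:subspace}
For $1\le r<d$ and $0<\eps\le\sqrt2$,
\[
\frac{1}{2^{19}d^{7}}\Bigl(\frac{\eps}{201\,d^2}\Bigr)^{r}M_d(\eps)\ \le\ K_{d,r}(\eps)\ \le\ \min\biggl\{K_d(\eps),\ \binom{\lfloor40d/\eps\rfloor+d-r}{d-r}\biggr\}.
\]
\end{theorem}

For fixed $\eps$ and $r=o(d/\log d)$, the exponential growth rate is thus still that of $M_d(\eps)$. For fixed $d$, the number $K_{d,r}(\eps)$ has order $\eps^{-(d-r)}$. In particular, $k$ planar views of each three-dimensional specimen determine a population with worst-case error of order $1/k$. This is the order that \citet{crowther} found for a single object and a single tilt series. Access to all tilt series of infinitely many specimens does not improve it.

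\subsection{Pooling Nonlinear Features}

Another way to strengthen DSW is to pool continuous features $\Phi_w\colon B\to\R^n$ that depend on a parameter $w\in\R^p$. We say that such a family \emph{resolves} $\eps$ if $\bW(\bmu,\bnu)\le\eps$ whenever $\int\Phi_w\d\mu$ has the same law under $\bmu$ and $\bnu$ for all $w$. Any post-processing of the pooled vector is covered by this definition. By a \emph{ReLU network}, we mean a fixed feed-forward architecture with ReLU or linear units, each having its own bias. The vector $w$ collects all weights and biases.

\begin{theorem}\label{thm:pool}
Let $0<\eps\le\sqrt2$ and $M\coloneqq M_d(\eps)$.
\begin{enumerate}[label=(\roman*),nosep]
\item Let $\varphi$ be the cosine or the ReLU. The least $k$ for which the features $\bigl(\varphi(\langle\omega_i,x\rangle+b_i)\bigr)_{i=1}^k$, with parameters $\omega_i\in\R^d$ and $b_i\in\R$, resolve $\eps$ satisfies both bounds of Theorem~\ref{thm:main}.
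\item If a ReLU network with $H$ layers and $p$ parameters resolves $\eps$, then
\[
pH\log(11HM)\ge2^{-17}d^{-5}M .
\]
\end{enumerate}
\end{theorem}

The cosine case describes the finite-feature version of vertical slicing \citep{akbari}, even with fresh frequencies for each of infinitely many projections. Since $\log M\le d\log(1+2/\eps)$, the second part shows that polynomial depth saves at most a polynomial factor over a single layer. Small discriminators are known to be fooled approximately \citep{arora}, and pooling networks are known to need exponential width for certain approximation tasks \citep{zweig}. Here, the laws agree exactly and the weights are unrestricted. For ordinary measures, by contrast, a single ReLU unit separates any two distinct laws.

\section{Conclusion}

We have determined, up to polynomial factors, the cost of a Cram\'er--Wold theorem for meta-measures. Controlling WoW at accuracy $\eps$ takes as many joint directions, Fourier features, or parameters of a shallow pooling network as there are $\eps$-separated points in the ball. These are worst-case statements about exact laws. They are compatible with the metric property of DSW on empirical meta-measures. By Proposition~\ref{prop:dsw}, however, they rule out any modulus of continuity for WoW in terms of DSW that is uniform in the numbers of atoms.

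Two questions remain open. First, our bounds are consistent with $K_d(\eps)$ being $\eps M_d(\eps)$ up to a polynomial in $d$ alone, but we prove only the lower half of this. Second, our lower bound does not cover nonlinear slices that retain the full one-dimensional law of a feature instead of its mean.

\appendix

\section{Basic Properties}\label{app:basic}

We repeatedly use the gluing lemma \citep[Lem.~7.6]{villani}: if $(U,X)$ and $(U',X')$ are random elements of Polish spaces and $X,X'$ have the same law, then both pairs can be realized on one probability space with $X=X'$.

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
(i) The $\eps$-balls around a maximal $\eps$-separated set cover $B$. The open $\eps/2$-balls around any $\eps$-separated set are disjoint and lie in $(1+\eps/2)B$. Now compare volumes.

(ii) Let $x\in B$ have norm $s$. Some coordinate satisfies $|x_i|\ge s/\sqrt d$. For the matching sign, convexity in $s$ gives
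\[
\|x\mp e_i/\sqrt d\|^2\le s^2-2s/d+1/d\le\max\{1/d,\,1-1/d\}=1-1/d .
\]
Thus, $2d$ balls of radius $\sqrt{1-1/d}$ cover $B$. By scaling, each contains at most $M_d(\eps)$ points of an $\eps\sqrt{1-1/d}$-separated set.

(iii) A kissing configuration together with the origin is $1$-separated. Conversely, if $0<\|y\|\le\|x\|\le1$ and the angle between $x$ and $y$ is below $60^\circ$, then $\|x-y\|^2<\|x\|^2+\|y\|^2-\|x\|\|y\|\le1$. Hence, a $1$-separated set has at most $\kiss(d)$ nonzero points.

(iv) Put $c\coloneqq1-\eps^2/2$. The caps $\{\langle\cdot,x_j\rangle\ge c\}$ around a maximal $\eps$-separated subset of $\Sph^{d-1}$ cover the sphere. Each has normalized measure at most $e^{-dc^2/2}$ \citep[Lem.~2.2]{ball}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dsw}]
Since $F_{\Theta,v}$ factors through $\bpi_\Theta$, the relation $\bmu\sim_k\bnu$ implies $\DSW_k(\bmu,\bnu)=0$. For the converse, note that $\|q(\pi_{\theta,\sharp}\mu)\|\le1$ and $\|q(\pi_{\theta,\sharp}\mu)-q(\pi_{\theta',\sharp}\mu)\|\le\|\theta-\theta'\|$. The integrand of $\DSW_k^2$ is therefore continuous in $(\Theta,v)$. If the integral is zero, then the integrand vanishes everywhere because the integrating measure has full support. For each $\Theta$, the random element $(q(\pi_{\theta_i,\sharp}\mu))_{i\le k}$ of $L_2([0,1])^k$ then has the same characteristic functional, and hence the same law, under $\bmu$ and $\bnu$. As $q$ is an isometric embedding, $\bmu\sim_k\bnu$.

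The map $F_{\Theta,v}$ is Lipschitz with constant $\frac1k\sum_i\|v_i\|$, so $\DSW_k\le(\int\|v\|^2\d\xi)^{1/2}\,\bW$. Being a pseudo-metric, $\DSW_k$ is thus continuous on the compact space $\Prob(\Prob(B))^2$. Approximating an equivalent pair by empirical meta-measures shows that the limit is at least $\beta_d(k)$. Every sequence of pairs with $\DSW_k\to0$ has a subsequence that converges to an equivalent pair, which gives the other inequality.
\end{proof}

\begin{lemma}\label{lem:moments}
If $\bmu\sim_k\bnu$, then $\bmu^{(k)}=\bnu^{(k)}$ and $\bW(\bmu,\bnu)\le\sqrt2$.
\end{lemma}

\begin{proof}
At the point $(s_1\theta_1,\dots,s_k\theta_k)$, the characteristic function of $\bmu^{(k)}$ is the $\bmu$-expectation of $\prod_i\int e^{\mathrm is_iy}\d\pi_{\theta_i,\sharp}\mu(y)$. This depends only on $\bpi_{\Theta,\sharp}\bmu$, which proves the first claim.

Let $b(\mu)\coloneqq\int x\d\mu$. Since $\langle\theta,b(\mu)\rangle$ is the mean of $\pi_{\theta,\sharp}\mu$, the Cram\'er--Wold theorem gives $b_\sharp\bmu=b_\sharp\bnu$. By gluing, we couple $\mu\sim\bmu$ and $\nu\sim\bnu$ so that $b(\mu)=b(\nu)$. The plan $\mu\otimes\nu$ then yields $\W^2(\mu,\nu)\le2-2\|b(\mu)\|^2\le2$.
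\end{proof}

\section{Polynomial Smoothing}\label{app:kernel}

The following Jackson-type kernel enters both a lower and an upper bound. Kernels with this dependence on the dimension go back to \citet{newman}. We include a proof because we also need their compatibility with projections.

\begin{lemma}\label{lem:kernel}
Let $0<\eta\le1$ and $L\coloneqq\lfloor20d/\eta\rfloor$. There is a continuous map $x\mapsto\rho_x$ from $B$ to $\Prob(B)$ with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item $\int\|x-y\|^2\d\rho_x(y)\le\eta^2$ for all $x\in B$.
\item Let $1\le r\le d$, let $A\in\R^{r\times d}$ have orthonormal rows, and let $f\in C(\R^r)$. Then there is a polynomial $g$ on $\R^r$ of degree at most $L$ such that $\int f(Ay)\d\rho_x(y)=g(Ax)$ for all $x\in B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $n\coloneqq\lceil10/\eta\rceil$. The $2d$-th power of the Fej\'er kernel,
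\[
J(\cos\phi)\coloneqq\Bigl(\frac{\sin(n\phi/2)}{n\sin(\phi/2)}\Bigr)^{4d},
\]
is a polynomial in $\cos\phi$ of degree $2d(n-1)\le L$. Lift $x\in B$ to $\hat x\coloneqq(x,\sqrt{1-\|x\|^2})\in\Sph^d$, and draw $z\in\Sph^d$ with density proportional to $J(\langle\hat x,z\rangle)$. The normalizing constant does not depend on $x$. Let $\rho_x$ be the law of the vector $z'$ of the first $d$ coordinates of $z$.

(i) The angle $\phi$ between $\hat x$ and $z$ bounds $\|x-z'\|$ and has density proportional to $J(\cos\phi)\sin^{d-1}\phi$. Write $u\coloneqq n\phi/\pi$. For $u\le1$, we have $J\ge(2/\pi)^{4d}$ and $\sin\phi\ge2\phi/\pi$. For all $\phi\in(0,\pi]$, we have $J\le u^{-4d}$ and $\sin\phi\le\phi$. Therefore,
\[
\EE\bigl[u^2\mathbf 1_{u>3}\bigr]\le\frac{\int_3^\infty u^{1-3d}\d u}{(2/\pi)^{5d-1}\int_0^1u^{d-1}\d u}
=\frac{9d}{3d-2}\cdot\frac{(\pi/2)^{5d-1}}{27^d}\le\frac92\Bigl(\frac{10}{27}\Bigr)^d<1 .
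\]
Hence, $\EE u^2\le10$ and $\EE\phi^2\le10\pi^2/n^2\le\eta^2$.

(ii) The function $G(v)\coloneqq\int_{\Sph^d}f(Az')J(\langle v,z\rangle)\d z$ is a polynomial on $\R^{d+1}$ of degree at most $L$. Use orthonormal coordinates $v=(v_1,v_2)\in\R^r\times\R^{d+1-r}$ with $v_1=Av'$. Then $G$ is invariant under all orthogonal maps of $v_2$. For a fixed unit vector $e$, it follows that $G(v_1,v_2)=G(v_1,\|v_2\|e)$ and that $s\mapsto G(v_1,se)$ is even. On the sphere, we may substitute $\|v_2\|^2=1-\|v_1\|^2$ without raising the degree. Thus, $G(\hat x)$ is a polynomial of degree at most $L$ in $Ax$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{A Dimension Criterion}

A polynomial is \emph{multi-affine} if it has degree at most one in each variable. For $Z\subset\R^m$, let $D(Z)$ be the dimension of the space of restrictions to $Z$ of real multi-affine polynomials. This quantity is monotone in $Z$ and subadditive under finite unions. All our lower bounds follow from one criterion.

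\begin{proposition}\label{prop:criterion}
Let $0<\eps\le\sqrt2$, let $t\ge1$ be an integer, and assume that $m\coloneqq2^{13}d^4t$ satisfies $2dm\le M_d(\eps)$. Then there are $x_1,\dots,x_m\in B$ with the following property.

Let $\rho_1,\dots,\rho_m\in\Prob(B)$ satisfy $\W(\rho_j,\delta_{x_j})\le\eps/(10d)$. Let $\mathcal V$ be a nonempty family of linear subspaces of $C(B)$, each containing the constants, and put
\[
Z\coloneqq\Bigl\{\Bigl(\int f\d\rho_j\Bigr)_{j=1}^m\Bigm|f\in V,\ V\in\mathcal V\Bigr\}.
\]
If $\log D(Z)\le t$, then there are $\bmu,\bnu\in\Prob(\Prob(B))$ with $\bW(\bmu,\bnu)>\eps$ such that, for each $V\in\mathcal V$ and all $f_1,\dots,f_n\in V$, the vector $(\int f_i\d\mu)_{i\le n}$ has the same law under $\bmu$ and $\bnu$.
\end{proposition}

\begin{proof}
Set $a\coloneqq\eps/\sqrt{1-1/d}$. Lemma~\ref{lem:pack}(ii) gives $M_d(a)\ge m$, so we can choose $x_1,\dots,x_m$ to be $a$-separated.

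\emph{The code.} Put $\ell\coloneqq32d^2$ and $s\coloneqq\ell t$, so that $m=8\ell s$. Split $\{1,\dots,m\}$ into $s$ blocks of size $8\ell$. A \emph{word} is a set with exactly one element in each block. There are $(8\ell)^s$ words, and each of them shares $t$ or more elements with at most $\binom st(8\ell)^{s-t}$ words. Greedy selection gives a family $\mathcal S$ of words whose pairwise intersections have fewer than $t$ elements and whose size is
\[
|\mathcal S|\ge\frac{(8\ell)^t}{\binom st}\ge\Bigl(\frac{8\ell}{e\ell}\Bigr)^t>e^t\ge D(Z).
\]

\emph{The linear relation.} The polynomials $P_S(z)\coloneqq\prod_{j\notin S}(1-z_j)$, $S\in\mathcal S$, are multi-affine. Hence, there are real numbers $\lambda_S$, not all zero, with
\begin{equation}\label{eq:relation}
\sum_{S\in\mathcal S}\lambda_SP_S(z)=0\qquad\text{for all }z\in Z .
\end{equation}
Evaluating at $0\in Z$ gives $\sum_S\lambda_S=0$. After rescaling, the positive and negative parts $\lambda^+$ and $\lambda^-$ are probability vectors on $\mathcal S$ with disjoint supports. Draw $S^\pm$ from $\lambda^\pm$ and, independently, i.i.d.\ standard exponential variables $E_j^\pm$. Define
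\[
\tilde\mu^\pm\coloneqq\sum_{j\in S^\pm}E_j^\pm\rho_j,
\qquad
\mu^\pm\coloneqq\frac{\tilde\mu^\pm}{\tilde\mu^\pm(B)}=\sum_{j\in S^\pm}w_j^\pm\rho_j .
\]
Let $\bmu$ and $\bnu$ be the laws of $\mu^+$ and $\mu^-$.

\emph{Equality of laws.} Let $f\in V\in\mathcal V$ with $\|f\|_\infty<1$, and put $z_j\coloneqq\int f\d\rho_j$. Then
\[
\EE\exp\Bigl(\int f\d\tilde\mu^\pm\Bigr)=\sum_S\lambda_S^\pm\prod_{j\in S}\frac1{1-z_j}
=\frac{\sum_S\lambda^\pm_SP_S(z)}{\prod_{j=1}^m(1-z_j)} .
\]
By \eqref{eq:relation}, the result is the same for both signs. Apply this to $f=c_0+\sum_ic_if_i\in V$ with small coefficients. The two vectors $(\tilde\mu^\pm(B),\int f_1\d\tilde\mu^\pm,\dots,\int f_n\d\tilde\mu^\pm)$ have the same finite moment generating function near the origin, so they have the same law. Division by the first coordinate proves the claim for $\mu^\pm$.

\emph{Separation.} Take an optimal coupling of $\bmu$ and $\bnu$. By gluing, it can be realized jointly with the variables $(S^+,w^+)$ and $(S^-,w^-)$. Almost surely, $S^+\ne S^-$, so $|S^+\cap S^-|<t$. By the Cauchy--Schwarz inequality, $w^+$ puts mass at most $\sqrt t\,\|w^+\|$ on this intersection. In any plan from $\sum_jw_j^+\delta_{x_j}$ to $\sum_jw_j^-\delta_{x_j}$, the remaining mass travels at least the distance $a$. Each of these two measures is within $\W_1$-distance $\eps/(10d)$ of the corresponding $\mu^\pm$. Thus,
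\[
\W_1(\mu^+,\mu^-)\ge a\bigl(1-\sqrt t\,\|w^+\|\bigr)-\frac{\eps}{5d}.
\]
Given $S^+$, the vector $w^+$ is uniform on a simplex with $s$ vertices. Hence, $\EE\|w^+\|^2=2/(s+1)$ and $\sqrt t\,\EE\|w^+\|\le\sqrt{2/\ell}=1/(4d)$. Using $\eps<a$, we obtain
\[
\bW(\bmu,\bnu)\ge\EE\W_1(\mu^+,\mu^-)>a\Bigl(1-\frac1{2d}\Bigr)\ge a\sqrt{1-1/d}=\eps .\qedhere
\]
\end{proof}

\subsection{Linear Projections}

\begin{proposition}\label{prop:lower}
Let $1\le r<d$, $0<\eps\le\sqrt2$, and $k\ge1$. If $2^{19}d^7(201d^2/\eps)^r\,k\le M_d(\eps)$, then there are $\bmu\sim_{k,r}\bnu$ with $\bW(\bmu,\bnu)>\eps$.
\end{proposition}

\begin{proof}
Take the kernel of Lemma~\ref{lem:kernel} with $\eta=\eps/(10d)$. Its degree $L=\lfloor200d^2/\eps\rfloor$ satisfies $100d^2\le L+1\le201d^2/\eps$. Put
\[
\Lambda\coloneqq\binom{L+r}{r},\qquad u\coloneqq k\Lambda,\qquad\ell\coloneqq32d^2,\qquad t\coloneqq\ell u,\qquad m\coloneqq2^{13}d^4t=8\ell^3u .
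\]
Since $\Lambda\le(L+1)^r$, we have $2dm=2^{19}d^7k\Lambda\le M_d(\eps)$. We apply Proposition~\ref{prop:criterion} with $\rho_j\coloneqq\rho_{x_j}$ and with one subspace
\[
V_{A_1,\dots,A_k}\coloneqq\Bigl\{x\mapsto\sum_{i=1}^kf_i(A_ix)\Bigm|f_i\in C(\R^r)\Bigr\}
\]
for each tuple of matrices with orthonormal rows. The law of a tuple of random measures is determined by the joint laws of finitely many integrals of continuous functions. The conclusion of the criterion therefore gives $\bmu\sim_{k,r}\bnu$, and it remains to prove $\log D(Z)\le t$.

By Lemma~\ref{lem:kernel}(ii), each $z\in Z$ has the form
\[
z_j=\sum_{i=1}^kg_i(A_ix_j),\qquad j=1,\dots,m,
\]
with polynomials $g_i$ of degree at most $L$ that do not depend on $j$. The right-hand side is linear in the $u$ coefficients of the $g_i$. It has degree at most $L$ in the $n\coloneqq krd$ entries of the $A_i$. Substituting it into a multi-affine polynomial gives a polynomial of degree at most $m$ in the first group of variables and at most $mL$ in the second. If the result is the zero polynomial, then the multi-affine polynomial vanishes on $Z$. Consequently,
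\[
D(Z)\le\binom{m+u}{u}\binom{mL+n}{n}.
\]
Let $\kappa\coloneqq1+\log(1+8\ell^3)$. We use $\binom{N+j}{j}\le(e(1+N/j))^j$ together with $m/u=8\ell^3$ and $1+mL/n\le(1+8\ell^3)\Lambda^2$. This yields
\[
\log D(Z)\le u\kappa+n\kappa+2n\log\Lambda .
\]
Next, $\Lambda\ge4r^2d^2$. For $r=1$, this follows from $\Lambda=L+1$, and for $r\ge2$ from $\Lambda\ge(L+1)^2/2\ge4d^4$. Thus, $n\le u$ and $2n\log\Lambda\le2krd\sqrt\Lambda\le u$. As $\ell\ge128$, we arrive at
\[
\log D(Z)\le u\bigl(3+2\log(1+8\ell^3)\bigr)\le\ell u=t.\qedhere
\]
\end{proof}

\subsection{ReLU Networks}

We use the following form of Warren's bound \citep[Thm.~8.3]{anthony}. If $g_1,\dots,g_N$ are polynomials of degree at most $H$ on $\R^p$ and $N\ge p$, then the pattern $(\mathbf 1_{g_i(w)\ge0})_{i\le N}$ takes at most $2(2eNH/p)^p$ values. The layer-by-layer partition below is due to \citet{bartlett}.

\begin{proof}[Proof of Theorem~\ref{thm:pool}(ii)]
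Put $t\coloneqq\lfloor2^{-14}d^{-5}M\rfloor$. The claim is trivial if $t=0$. Otherwise, $t\ge2^{-15}d^{-5}M$, and $m\coloneqq2^{13}d^4t$ satisfies $2dm\le M$. In Proposition~\ref{prop:criterion}, take $\rho_j\coloneqq\delta_{x_j}$. For each $w$, let $V_w$ be spanned by the constants and the components of $\Phi_w$. Since the network resolves $\eps$, the criterion forces $\log D(Z)>t$.

The network has at most $p$ units. Suppose that we have partitioned $\R^p$ into cells on which the activation patterns of the first $h-1$ layers at $x_1,\dots,x_m$ are constant. On each cell, the inputs to the units of layer $h$ at these points are at most $mp$ polynomials in $w$ of degree at most $h$. By Warren's bound, their signs split the cell into at most $2(2emH)^p\le(11mH)^p$ parts. After $H$ steps, there are at most $(11mH)^{pH}$ cells, and on each of them every $\Phi_w(x_j)$ is a polynomial in $w$ of degree at most $H$.

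On one cell, the points of $Z$ are given by $z_j=c_0+\langle c,\Phi_w(x_j)\rangle$. These are polynomials of degree at most $H+1$ in the at most $2p+1$ variables $(c_0,c,w)$. By substitution as above, the cell contributes at most $(m(H+1)+1)^{2p+1}\le(11mH)^{3p}$ to $D(Z)$. Summing over the cells and using $m\le M$, we get
\[
2^{-15}d^{-5}M\le t<\log D(Z)\le4pH\log(11HM).\qedhere
\]
\end{proof}

\section{Upper Bounds}\label{app:upper}

\subsection{Coupling Through a Common Sample}

Call a pair $(C_0,C_1)$ of sets \emph{$a$-distant} if $\|y-y'\|\ge a$ for all $y\in C_0$ and $y'\in C_1$. The next lemma is the disambiguation theorem of \citet{alon}, applied to such pairs. We repeat their argument to obtain explicit constants.

\begin{lemma}\label{lem:separate}
Let $Y\subset\X$ have $N$ points, and let $a>0$. There is a family $\mathcal F$ of subsets of $Y$ with
\[
\log|\mathcal F|\le M_\X(a)\log^2(N+1)/\log2
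\]
such that each $a$-distant pair $(C_0,C_1)$ in $Y$ admits $F\in\mathcal F$ with $C_1\subset F\subset Y\setminus C_0$.
\end{lemma}

\begin{proof}
A class $\mathcal H$ of $a$-distant pairs \emph{shatters} $T\subset Y$ if, for each partition $T=T_0\cup T_1$, it contains a pair with $T_0\subset C_0$ and $T_1\subset C_1$. Let $\sh(\mathcal H)$ be the number of shattered sets. A nonempty class shatters the empty set, and the empty class shatters nothing. Any two points of a shattered set can be placed on opposite sides, so such a set is $a$-separated. Hence, $\sh(\mathcal H)\le(N+1)^{M_\X(a)}$.

For $y\in Y$ and $i\in\{0,1\}$, let $\mathcal H^{y,i}$ consist of the pairs in $\mathcal H$ with $y\in C_i$. A set shattered by $\mathcal H^{y,0}$ or $\mathcal H^{y,1}$ avoids $y$ and is shattered by $\mathcal H$. If both classes shatter $T$, then $\mathcal H$ also shatters $T\cup\{y\}$. Therefore,
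\begin{equation}\label{eq:halving}
\sh(\mathcal H^{y,0})+\sh(\mathcal H^{y,1})\le\sh(\mathcal H).
\end{equation}

Given an $a$-distant pair $(C_0,C_1)$, label the points of $Y$ in a fixed order as follows. Initially, $\mathcal H$ is the class of all $a$-distant pairs. At the point $y$, let $i$ maximize $\sh(\mathcal H^{y,i})$, with $i=0$ in case of a tie. If $y\notin C_{1-i}$, assign the label $i$ and leave $\mathcal H$ unchanged. Otherwise, call $y$ a \emph{mistake}, assign the label $1-i$, and replace $\mathcal H$ by $\mathcal H^{y,1-i}$. The set $F$ of points with label $1$ satisfies $C_1\subset F\subset Y\setminus C_0$.

The given pair always remains in $\mathcal H$, so $\sh(\mathcal H)\ge1$ throughout. By \eqref{eq:halving}, each mistake at least halves $\sh(\mathcal H)$. There are thus at most $b\coloneqq M_\X(a)\log_2(N+1)$ mistakes. The set of mistakes determines the whole procedure, so at most $(N+1)^b$ different sets $F$ occur.
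\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
Let $Y$ be a maximal $\eta$-separated subset of $\X$, and let $T\colon\X\to Y$ be a measurable map with $\|T(x)-x\|\le\eta$. Take $\mathcal F$ from Lemma~\ref{lem:separate}, with $N=|Y|\le M_\X(\eta)$.

For $C\subset Y$, let $C^a$ be the set of points of $Y$ at distance less than $a$ from $C$. By the max-flow min-cut theorem, or by Strassen's theorem \citep[Thm.~1.27]{villani}, all $\bar\mu,\bar\nu\in\Prob(Y)$ satisfy
\[
\min_{\gamma\in\Gamma(\bar\mu,\bar\nu)}\gamma\{\|y-y'\|\ge a\}=\max_{C\subset Y}\bigl(\bar\mu(C)-\bar\nu(C^a)\bigr).
\]
The pair $(Y\setminus C^a,C)$ is $a$-distant, so $C\subset F\subset C^a$ for some $F\in\mathcal F$. Since $B$ has diameter $2$, it follows that
\begin{equation}\label{eq:hall}
\W^2(\bar\mu,\bar\nu)\le a^2+4\max_{F\in\mathcal F}\bigl(\bar\mu(F)-\bar\nu(F)\bigr).
\end{equation}

Because $\bmu^{(k)}=\bnu^{(k)}$, gluing provides random elements $\mu\sim\bmu$, $\nu\sim\bnu$, and $X=(X_1,\dots,X_k)$ such that $X$ has conditional law $\mu^{\otimes k}$ given $\mu$ and conditional law $\nu^{\otimes k}$ given $\nu$. Put
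\[
\bar\mu\coloneqq T_\sharp\mu,\qquad\bar\nu\coloneqq T_\sharp\nu,\qquad\sigma\coloneqq\frac1k\sum_{i=1}^k\delta_{T(X_i)}.
\]
Given $\mu$, each difference $\bar\mu(F)-\sigma(F)$ is an average of $k$ independent centered variables with range of length one. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $1/(4k)$. The expected maximum over $\mathcal F$ is thus at most $\sqrt{\log|\mathcal F|/(2k)}$. Conditioning on $\nu$ instead gives the same bound for $\sigma(F)-\bar\nu(F)$. Adding the two bounds and using \eqref{eq:hall}, we find
\[
\EE\W^2(\bar\mu,\bar\nu)\le a^2+4\sqrt{2\log|\mathcal F|/k}\le a^2+7\log\bigl(1+M_\X(\eta)\bigr)\sqrt{M_\X(a)/k}.
\]
Finally, $\W(\mu,\nu)\le2\eta+\W(\bar\mu,\bar\nu)$, and Minkowski's inequality finishes the proof.
\end{proof}

\begin{corollary}\label{cor:upper}
Let $0<\eps\le\sqrt2$ and $k\ge392\,d^5\eps^{-4}\log^2(18d/\eps)\,M_d(\eps)$. Then $\bmu^{(k)}=\bnu^{(k)}$ implies $\bW(\bmu,\bnu)\le\eps$.
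\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:moment} with $\X=B$, $a=\eps\sqrt{1-1/d}$, and $\eta=\eps/(8d)$. Lemma~\ref{lem:pack} gives $M_d(a)\le2dM_d(\eps)$ and $1+M_d(\eta)\le(18d/\eps)^d$. By the choice of $k$,
\[
7d\log(18d/\eps)\sqrt{2dM_d(\eps)/k}\le\frac{\eps^2}{2d}.
\]
Hence, $\bW(\bmu,\bnu)\le\eps/(4d)+\eps\sqrt{1-1/(2d)}\le\eps$.
\end{proof}

\subsection{Coupling Through a Fixed Tuple}

For small $\eps$, one well-chosen tuple gives a better bound. The argument rests on the classical representation of polynomials as sums of ridge polynomials.

\begin{proposition}\label{prop:fixed}
Let $1\le r<d$, $0<\eps\le\sqrt2$, and $L\coloneqq\lfloor40d/\eps\rfloor$. Then $K_{d,r}(\eps)\le\binom{L+d-r}{d-r}$.
\end{proposition}

\begin{proof}
Write $x=(x',x'')\in\R^{d-r+1}\times\R^{r-1}$. The homogeneous polynomials of degree $L$ in $x'$ form a space of dimension $k\coloneqq\binom{L+d-r}{d-r}$. By polarization, this space has a basis of the form $\langle\theta_i,x'\rangle^L$, $i\le k$, with unit vectors $\theta_i$. For $j\le L$, the operator $\partial_1^{L-j}$ maps it onto the homogeneous polynomials of degree $j$. These are therefore spanned by the powers $\langle\theta_i,x'\rangle^j$. With $A_ix\coloneqq(\langle\theta_i,x'\rangle,x'')$, every polynomial of degree at most $L$ on $\R^d$ is thus a sum of polynomials in the individual vectors $A_ix$.

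Let $\bmu\sim_{k,r}\bnu$. By gluing, we couple $\mu\sim\bmu$ and $\nu\sim\bnu$ so that $A_{i,\sharp}\mu=A_{i,\sharp}\nu$ for all $i$. Then $\mu$ and $\nu$ have the same moments up to degree $L$. Take the kernel of Lemma~\ref{lem:kernel} with $\eta=\eps/2$. Its property (ii), with $A$ the identity, gives $\int\rho_x\d\mu(x)=\int\rho_x\d\nu(x)$. By property (i), this common measure is within $\eps/2$ of both $\mu$ and $\nu$. Hence, $\W(\mu,\nu)\le\eps$ almost surely.
\end{proof}

\section{Proofs of the Main Statements}\label{app:final}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:subspace}]
Proposition~\ref{prop:fixed} shows that $K_{d,r}(\eps)$ is finite and gives the binomial bound. Every direction is a row of some matrix with $r$ orthonormal rows, so $\sim_{k,r}$ implies $\sim_k$, and $K_{d,r}\le K_d$. The upper bound of Theorem~\ref{thm:main} follows from Lemma~\ref{lem:moments} and Corollary~\ref{cor:upper}, where the constant $400$ absorbs rounding to an integer.

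The number $k=K_{d,r}(\eps)$ must violate the hypothesis of Proposition~\ref{prop:lower}. This gives the lower bound of Theorem~\ref{thm:subspace}. For $r=1$, it gives that of Theorem~\ref{thm:main} because $201\le2^8$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:high}]
For $\eps\le1$, Theorem~\ref{thm:main} gives $|\log K_d(\eps)-\log M_d(\eps)|=O(\log d+\log(1/\eps))$. Lemma~\ref{lem:pack} gives $\log M_d(\eps)\ge d\max\{1/8,\log(1/\eps)\}$. Together, they prove (i). Statement (ii) follows from the first estimate and Lemma~\ref{lem:pack}(iii). For (iii), Lemma~\ref{lem:moments} yields $\beta_d(k)\le\sqrt2$ for all $k$. For fixed $\eps<\sqrt2$, Theorem~\ref{thm:main} and Lemma~\ref{lem:pack}(iv) show that $K_d(\eps)$ grows exponentially. Thus, $k_d<K_d(\eps)$ and $\beta_d(k_d)>\eps$ for all large $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Lemma~\ref{lem:pack}(i) and $d\le2^{d-1}$, we have
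\[
2^{-27}d^{-9}\eps M_d(\eps)\ge(2^{-36}/\eps)^{d-1}.
\]
Hence, Proposition~\ref{prop:lower} applies with $r=1$ and $\eps=2^{-36}k^{-1/(d-1)}$, which proves the lower bound. For the upper bound, let $\eps=222\,k^{-1/(d-1)}$. If $\eps>\sqrt2$, then Lemma~\ref{lem:moments} suffices. Otherwise, Proposition~\ref{prop:fixed} and $L/(d-1)\le80/\eps$ give
\[
K_d(\eps)\le\bigl(e(1+80/\eps)\bigr)^{d-1}\le(222/\eps)^{d-1}=k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pool}(i)]
The pooled vector of $k$ ridge features is a function of $k$ slices. Its law is therefore the same for $\sim_k$-equivalent meta-measures, and a family that resolves $\eps$ must have $k\ge K_d(\eps)$.

Conversely, suppose that the pooled laws agree for all parameters. Taking the expected product of the $k$ coordinates shows that $\bmu^{(k)}$ and $\bnu^{(k)}$ integrate all functions $\prod_i\varphi(\langle\omega_i,x_i\rangle+b_i)$ equally. For a continuous function $\varphi$ that is not a polynomial, the ridge functions $\varphi(\langle\omega,\cdot\rangle+b)$ span a dense subspace of $C(B)$ \citep{leshno}. Their tensor products then span a dense subspace of $C(B^k)$. Thus, $\bmu^{(k)}=\bnu^{(k)}$, and Corollary~\ref{cor:upper} gives the upper bound.
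\end{proof}

\end{document}
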